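# Exponential Weights in Amortized Square-Root Quantum Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential weights algorithm attains the optimal regret $O(\sqrt{T\log n})$ against $n$ experts over $T$ rounds, at a cost of order $n$ per round. Known quantum implementations replace $n$ by $\sqrt n$, but their cost per round grows polynomially with the horizon. We present a quantum procedure that simulates exponential weights with step size $\eta\ge1/T$, against any adaptive adversary, in amortized time $\tilde O(1+\min\{n,\eta\sqrt{nT}\})$ per round. This is $\tilde O(\sqrt n)$ at the optimal step size. We prove a lower bound that matches up to logarithmic factors whenever $\eta T$ is at least logarithmic. These results answer the questions of Bouland, Getachew, Jin, Sidford and Tian on dynamic Gibbs sampling. For $n\ge 20T$, we also determine the optimal trade-off between regret and quantum queries over all learners.

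## 1 Introduction

Many learning procedures maintain a distribution over a large set of candidates and update it multiplicatively. Prediction with expert advice, boosting and the computation of equilibria all follow this pattern [6, 12]. When the candidates are numerous, updating every weight in every round is the main computational burden.

We study how fast a quantum computer can sample from such a distribution. Suppose that loss vectors $\ell_1,\dots,\ell_T\in[0,1]^n$ are revealed one at a time, and that revealed entries can be queried in superposition. For a step size $\eta\in(0,1]$, let
$$w_t(j)=-\eta\sum_{s\le t}\ell_s(j),\qquad Z_t=\sum_j e^{w_t(j)},\qquad p_t(j)=e^{w_t(j)}/Z_t .$$
The exponential weights algorithm (Hedge) plays a fresh sample of $p_{t-1}$ in round $t$. Producing these samples is known as *dynamic Gibbs sampling*.

Quantum versions of Hedge were proposed in [22]. The sampler of van Apeldoorn and Gilyén [2] costs $\tilde O(\sqrt n\,\eta T)$ per round. Bouland et al. [4] reduced this to $\tilde O(1+\sqrt n\,\eta^{3/2}T)$, which is to our knowledge the best known bound. At the optimal step size it equals $\tilde O(\sqrt n\,T^{1/4})$. They ask whether $\tilde O(\sqrt n)$ is achievable, and what the optimal query complexity of dynamic Gibbs sampling is [4, Section 1.4].

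Their method searches for the heavy experts afresh every $1/\eta$ rounds, at full precision. However, an expert that has never been sampled cannot have been heavy for long, so it is unlikely to matter now unless its weight has recently risen. Recent changes are much cheaper to measure than the weight itself. Our procedure exploits this at all time scales.

### 1.1 Main contributions

- We give a sampler that handles $T$ updates and $S$ samples in total time $\tilde O(T+S+\beta\sqrt{n(S+\beta)})$, where $\beta=1+\eta T$. Its entire transcript is close in total variation to that of exact sampling. In particular, Hedge runs in amortized time $\tilde O(\sqrt n)$ for every $n$ and $T$.
- We show that the amortized complexity of dynamic Gibbs sampling is $\tilde\Theta(1+\min\{n,\eta\sqrt{nT}\})$ whenever $\eta T\ge C\log(nT)$.
- For $n\ge20T$ and $2\sqrt{T\ln n}\le R\le T/16$, we prove that $\tilde\Theta(\sqrt n\,T^{3/2}/R)$ queries are necessary and sufficient for regret $R$ against adaptive adversaries. Oblivious adversaries are provably cheaper.
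- We deduce faster algorithms for zero-sum games and coarse correlated equilibria.

**Organization.** Section 2 presents the two inequalities behind our approach. Section 3 builds the sampler from three black-box sub-routines, which are instantiated in Section 4. Section 5 states the guarantees and the lower bounds. Proofs are in the appendix.

### 1.2 Notations used

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. For an interval $I$ of rounds, $x(I,j)=\eta\sum_{s\in I}\ell_s(j)$. The notation $\tilde O$ hides factors polylogarithmic in $n,T,S$ and $1/\delta$, where $\delta\in(0,1/2]$ is the allowed error.

Let $b=\lfloor1/\eta\rfloor$. *Epoch* $k\ge0$ consists of rounds $kb+1,\dots,(k+1)b$. At time $t$, that is, after $t$ updates, the current epoch is $k=\lfloor t/b\rfloor$. Each $w_t(j)$ decreases by at most $1$ during an epoch.

Let $K=2^L$ be the least power of two exceeding $\max\{1,T/b\}$, so that $K=\Theta(\beta)$. A *dyadic interval* of level $h$ is the union of epochs $a2^h,\dots,(a+1)2^h-1$ for an integer $a$. We put
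$$k_h=2^h\lfloor k/2^h\rfloor,\qquad \rho_h=K/2^h,\qquad \bar S=S+K.$$

## 2 Static sampling and oracle version

### 2.1 Static sampling

Estimating $w_t(j)$ to constant accuracy takes $\tilde O(\beta)$ queries. Given upper bounds $u(j)\ge p_t(j)$, quantum rejection sampling produces a sample with $\tilde O(\beta\sqrt{\sum_ju(j)})$ queries. For a *fixed* distribution, one can first locate the heavy experts and then obtain $S\le n$ samples with $\tilde O(\beta\sqrt{nS})$ queries [13, 16]. We will attain the same cost for a distribution that moves.

### 2.2 Oracle version

Suppose for now that ratios of sampling probabilities at different times are known. Past samples then provide upper bounds, through the following standard martingale inequality.

**Lemma 2.1.** *Let $J_1,J_2,\dots$ be an adapted sequence in $[n]$. Let $P_r$ be the conditional law of $J_r$ given the past, and $N_r(j)=|\{r'\le r:J_{r'}=j\}|$. With probability at least $1-\alpha$, for all $r$ and $j$,*
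$$\sum_{r'\le r}P_{r'}(j)\le 2N_r(j)+2\ln(n/\alpha).$$

Hence $P_r(j)$ is at most $\tilde O(1+N_{r-1}(j))$ times its *share* $P_r(j)/\sum_{r'}P_{r'}(j)$, where the sum runs over any window ending at $r$. The next lemma shows that shares are small on average, except when the probability itself is extremely small.

**Lemma 2.2.** *Let $D\le n$ and $\rho\ge1$. Split $v_1,\dots,v_D\in(0,3]$ into at most $\rho$ consecutive blocks. Let $q_r=v_r/\sum_{r'}v_{r'}$, where the sum is over $r'\le r$ in the block of $r$. For every $c>0$,*
$$\sum_{r\le D}\min\{c\,q_r,\ e^{2\rho}v_r\}\le 1+c\rho\,\bigl(2\rho+1+\ln(3n^2)\bigr).$$

**Remarks:**
- With $\tilde O(2^h)$ queries we can estimate a share over a window of $2^h$ epochs. The same budget estimates $w_t(j)$ to accuracy $\rho_h$. These give the two terms of the minimum.
- There are $\rho_h$ such windows, so the bounds sum over time to $\tilde O(\rho_h^2)$ for a typical expert. Amplitude amplification pays the square root of this sum times the budget. Since $2^h\rho_h=K$, all scales cost the same.

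## 3 Dynamic sampling

### 3.1 Settings

We use the model of [4, 9]. A classical computer runs quantum circuits, which may query $\ell_s(j)$ for revealed rounds $s$ and read a classically written memory (QRAM). Time counts queries, gates, memory accesses and classical operations. Reals are stored with polylogarithmically many bits, weights being stored through their logarithms. As in those works, we ignore the negligible rounding errors.

A user makes at most $T$ calls to **Update**, which reveals the next loss vector, and at most $S\ge1$ calls to **Sample**. The user may choose the losses and the order of calls as a function of earlier answers. The *ideal sampler* answers each call at time $t$ with a fresh draw from $p_t$. A sampler is *$\delta$-accurate* if, for every user, its transcript is within total variation $\delta$ of the ideal transcript.

### 3.2 Algorithm

We use three sub-routines, with error parameter $\nu=(\delta/(nTS))^{C_0}$ for a large constant $C_0$. A quantity is *negligible* if it is at most $\nu$ times a fixed polynomial in $n,T,S,1/\delta$.

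**Estimate sub-routine.** Estimate$(I,j,\rho)$ returns $x(I,j)$ to within $\rho$ with probability at least $1-\nu$, in time $\tilde O(1+\eta|I|/\rho)$.

**Coins sub-routine.** Suppose that $\rho\le1$ and $x(I,j)-y\in[\rho,3\rho]$. Up to total variation $\nu$, Coins$(I,j,y,\rho,\mu)$ returns $\mu$ independent coins with heads probability $e^{y-x(I,j)}$. Its time is $\tilde O(\mu+(1+\eta|I|)\sqrt\mu/\rho)$.

Both are circuits of fixed size, so they can be run with $j$ and $y$ in superposition.

**Amplify sub-routine.** A *filter* is a circuit with stages $0,\dots,J$. Stage $0$ draws an index, and each later stage may discard it. Let $a_h$ be the probability of surviving stage $h$, with $a_0=1$ and $a_J>0$. Let $C_h$ be the total size of stages $0,\dots,h$, counting qubits.

Except with probability $\nu$, Amplify returns every $a_h$ within a factor $2$, together with an index. Given the estimates, this index has the law of the drawn index conditioned on surviving all stages. Up to factors polynomial in $J$ and $\log(1/(\nu a_J))$, the time is
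$$\sum_{h=1}^J C_h\sqrt{a_{h-1}/a_J}.\tag{1}$$

**Few samples: $\bar S\le n$.** At the start of each epoch the procedure makes some *private* draws, which the user does not see. It stores the number $m_i$ of private draws in epoch $i$, the number $N(j)$ of private draws equal to $j$, and an estimate $\hat Z_i$ of $Z_{ib}$. Initially all counts are zero and $\hat Z_0=n$. In epoch $k$, define
$$\Lambda=2+\ln(4n/\delta),\qquad c(j)=6(N(j)+\Lambda),\qquad \pi_i(j)=e^{w_{ib}(j)}/\hat Z_i,$$
$$q_h(j)=\frac{\pi_k(j)}{\pi_k(j)+\sum_{i=k_h}^{k}m_i\pi_i(j)}.$$
Note that $q_0(j)=1/(1+m_k)$.

> **Algorithm 1: Filter$(t)$**, with $k=\lfloor t/b\rfloor$
>
> *Stage $0$.* Draw $j$ with probability proportional to $c(j)$, and $\xi$ uniformly in $[0,c(j)/(1+m_k)]$.
>
> *Stage $h=1,\dots,L$.*
> 1. Let $\hat w=-$Estimate$([kb],j,\rho_h)$.
> 2. Call Estimate$(I,j,1/(2L))$ for every dyadic interval $I$ contained in epochs $k_h,\dots,k-1$.
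> 3. For $k_h\le i\le k$, estimate $w_{ib}(j)-w_{kb}(j)$ by adding at most $2L$ of these values. Substitute into $q_h(j)$ to obtain $\hat q$.
> 4. Discard unless $\xi\le\min\{e\,c(j)\hat q,\ e^{\hat w+\rho_h}/\hat Z_k\}$.
>
> *Stage $L+1$.* Let $y=$ Estimate$([t],j,1)-2$. Discard unless $\xi\le e^{-y-3}/\hat Z_k$ and Coins$([t],j,y,1,1)$ shows heads.

The pair $(j,\xi)$ is uniform on a region of area $A_0=\sum_jc(j)/(1+m_k)$. Let $A_h=A_0a_h$ be the area surviving stage $h$, and put
$$\Gamma=\sum_{h=0}^L2^h\sqrt{A_h},\qquad \theta=30(L+1)\Lambda K\sqrt{n/\bar S}.$$
The quantity $\Gamma$ measures the cost of a sample. We make private draws until it is small.

> **Algorithm 2: sampler for $\bar S\le n$**
>
> *At each time $t=kb$, including $t=0$,* repeat:
> 1. Run Amplify on Filter$(kb)$. Obtain estimates $\hat A_h$, the corresponding $\hat\Gamma$, and an index $j$.
> 2. If $\hat\Gamma\le\theta$, set $\hat Z_{k+1}=e^3\hat A_{L+1}\hat Z_k$ and leave the loop.
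> 3. Otherwise record $j$ as a private draw: increment $m_k$ and $N(j)$.
>
> *Sample at time $t$:* return the index given by Amplify on Filter$(t)$.

We call the stored state *valid* if
$$\tfrac13\le \hat Z_i/Z_{ib}\le6\quad(i\le k),\qquad \sum_{i\le k}m_i\,p_{ib}(j)\le2N(j)+2\ln(4n/\delta)\quad(j\in[n]).\tag{2}$$

**Lemma 3.1.** *Suppose that the state is valid and that at most $n$ private draws have been made. Then, up to negligible errors:*

1. *$A_{L+1}=e^{-3}Z_t/\hat Z_k\ge e^{-4}/6$, and the surviving index has law $p_t$.*
2. *For $1\le h\le L$, $\ A_h\le\sum_j\min\{e^2c(j)q_h(j),\ e^{2\rho_h}\pi_k(j)\}$.*

*Moreover, the time bound (1) for Filter$(t)$ is $\tilde O(\Gamma)$.*

**Many samples: $\bar S>n$.** We can now afford to track every weight to constant accuracy, using dyadic partial sums as in [11]. Correcting each sample separately would still cost $\tilde O(\beta)$ per sample. We therefore produce the correction coins in batches.

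> **Algorithm 3: sampler for $\bar S>n$**, with $\rho=1/L$
>
> *When a dyadic interval $I$ is completed,* set $y(I,j)=$ Estimate$(I,j,\rho)-2\rho$ for all $j$. Give each pair $(I,j)$ an empty stock of coins. Whenever a coin is needed from an empty stock, refill it by Coins$(I,j,y(I,j),\rho,\mu)$, with $\mu=1,2,4,\dots$ in turn.
>
> *At time $kb$,* partition $[kb]$ into a family $\mathcal D_k$ of at most $L$ dyadic intervals. Tabulate the law $g_k(j)\propto\exp(-\sum_{I\in\mathcal D_k}y(I,j))$.
>
> *Sample at time $t$:* draw $j\sim g_k$. Take one coin from the stock of $(I,j)$ for each $I\in\mathcal D_k$, and one from Coins$([t]\setminus[kb],j,-1,1,1)$. Return $j$ if all show heads. Otherwise repeat.

## 4 Instantiation of the estimation and amplification procedures

For Estimate we use amplitude estimation [5, Theorem 12]. With $O(H)$ calls to a circuit of success probability $a$, it estimates $a$ within $2\pi\sqrt{a(1-a)}/H+\pi^2/H^2$ with probability at least $8/\pi^2$. We apply it to the circuit that draws $s\in I$ uniformly and succeeds with probability $\ell_s(j)$, and take a median of $O(\log(1/\nu))$ runs.

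For Coins we use phase estimation with a Gaussian window (see [8]). One accurate Gaussian observation can be split classically into many independent, less accurate ones. This gives the factor $\sqrt\mu$, the same quadratic gain as in the superreplication of phase gates [10]. The observations become coins through the Poisson construction used in exact simulation [3].

**Proposition 4.1.** *Coins can be implemented with the properties stated in Section 3.2.*

Amplify is a form of variable-time amplitude amplification and estimation [1, 7]. This technique was combined with tests of increasing precision for best-arm identification in [24]. We include a proof of the version we need.

**Proposition 4.2.** *Amplify can be implemented with the properties stated in Section 3.2.*

## 5 Theoretical guarantees and computational complexity analysis

**Theorem 5.1.** *For all $n,T,S,\eta$ and $\delta$, there is a $\delta$-accurate sampler with total time*
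$$\tilde O\Bigl(T+S+\beta\sqrt{n(S+\beta)}\Bigr),\qquad\beta=1+\eta T.$$
*If $\bar S\le n$, each call to Sample takes worst-case time $\tilde O(\beta\sqrt{n/\bar S})$.*

Take $S=T$ and $\eta T\ge1$. Using explicit classical updates when they are cheaper, the amortized time is $\tilde O(1+\min\{n,\eta\sqrt{nT}\})$. This improves the leading term of [4] by a factor $\sqrt{\eta T}$.

For $T=\tilde O(\eta^{-2})$ the amortized time is $\tilde O(\sqrt n)$, as asked in [4]. Their formulation has amortized updates and worst-case samples. Their algorithm uses a constant number of samples per update, so in every regime these can be drawn in advance during Update.

**Theorem 5.2.** *There is a constant $C$ such that the following holds whenever $\eta T\ge C\ln(nT)$. Every $\frac1{10}$-accurate sampler that gives one sample per round makes*
$$\Omega\Bigl(T\min\{n,\eta\sqrt{nT}\}\big/\ln^{3/2}(nT)\Bigr)$$
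*queries in the worst case.*

We now turn to regret. A learner chooses $j_t$ after querying only $\ell_1,\dots,\ell_{t-1}$. Its regret is $\sum_t\ell_t(j_t)-\min_j\sum_t\ell_t(j)$. An *adaptive* adversary chooses $\ell_t$ knowing $j_1,\dots,j_{t-1}$. An *oblivious* adversary fixes all losses in advance.

**Corollary 5.3.** *Let $2\sqrt{T\ln n}\le R\le T$. Expected regret at most $R$ is achievable in total time*

- *$\tilde O(T+\sqrt n\,T^{3/2}/R)$ against adaptive adversaries;*
- *$\tilde O(T+\sqrt n\,(T/R)^{3/2})$ against oblivious adversaries.*

When experts are numerous, no learner improves on the first bound, whether or not it uses exponential weights.

**Theorem 5.4.** *Let $n\ge20T$ and $2\le R\le T/16$. Every quantum learner with expected regret at most $R$ against all adaptive adversaries makes $\Omega\bigl(\sqrt n\,T^{3/2}/(R\log n)\bigr)$ queries in the worst case.*

Thus, in this regime, optimal regret costs $\tilde\Theta(\sqrt n\,T)$ against adaptive adversaries, but only $\tilde O(T+\sqrt n\,T^{3/4})$ against oblivious ones. We do not determine the optimal trade-off for oblivious adversaries, or for $T\gg n$.

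**Corollary 5.5.** *Consider a game with $P$ players, at most $n$ actions each, and query access to losses in $[0,1]$. With probability $1-\delta$, an $\varepsilon$-coarse correlated equilibrium can be computed with $\tilde O(P\sqrt n/\varepsilon^2)$ queries. For two-player zero-sum games, an $\varepsilon$-Nash equilibrium can be computed in time $\tilde O(\sqrt n/\varepsilon^2)$, for all $n$ and $\varepsilon$.*

The corresponding earlier bounds are $\tilde O(P\sqrt n/\varepsilon^{2.5})$ queries [20] and time $\tilde O(\sqrt n/\varepsilon^{2.5}+\varepsilon^{-3})$ [4]. The corollary matches the dependence on $\varepsilon$ of the classical $\tilde O(n/\varepsilon^2)$ algorithm [15], with no additive term. We make no optimality claim for games; see [23] for a lower bound and [25] for another recent approach.

## A Proof of Lemmas 2.1 and 2.2

**Lemma 2.1.** Given the past, $e^{-\mathbf 1\{J_r=j\}}$ has expectation $1-(1-e^{-1})P_r(j)\le e^{-P_r(j)/2}$. Hence $\exp(\frac12\sum_{r'\le r}P_{r'}(j)-N_r(j))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $n/\alpha$ with probability at most $\alpha/n$. Take a union bound over $j$. ∎

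**Lemma 2.2.** The indices with $v_r\le e^{-2\rho}/n$ contribute at most $D/n\le1$. Deleting them can only increase the other $q_r$. Let $s_1<\dots<s_u$ be the partial sums of the remaining terms in one block. Then $s_1\ge e^{-2\rho}/n$ and $s_u\le3n$, so the shares of these terms sum to at most
$$1+\sum_{i=2}^u\frac{s_i-s_{i-1}}{s_i}\le1+\ln\frac{s_u}{s_1}\le1+2\rho+\ln(3n^2).$$
Summing over the blocks concludes. ∎

## B Proof of Lemma 3.1

By (2), $\pi_i\le3p_{ib}\le3$, and
$$\pi_k(j)+\sum_{i\le k}m_i\pi_i(j)\le 3+6N(j)+6\ln(4n/\delta)\le c(j).$$
Therefore
$$\pi_k(j)\le c(j)q_h(j)\qquad(0\le h\le L).\tag{3}$$

One run of the filter makes $O(KL)$ sub-routine calls, and $A_0\le12n\Lambda$. Sub-routine errors therefore affect a negligible total area, and we may assume that none occurs.

At stage $h\in[L]$, each difference $w_{ib}(j)-w_{kb}(j)$ is estimated within $1$. So $\hat q$ is within a factor $e$ of $q_h(j)$. By (3), the threshold of this stage lies between $\pi_k(j)$ and
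$$\min\{e^2c(j)q_h(j),\ e^{2\rho_h}\pi_k(j)\}.$$
This proves item 2. It also shows that every pair with $\xi\le\pi_k(j)$ reaches the last stage. All such pairs belong to the initial region, by (3) with $h=0$.

At the last stage, put $x=-w_t(j)$. Then $x-y\in[1,3]$, so the call to Coins is admissible, and
$$e^{-y-3}/\hat Z_k\le e^{w_t(j)}/\hat Z_k\le\pi_k(j).$$
Whatever the value of $y$, the surviving area above $j$ is therefore
$$\frac{e^{-y-3}}{\hat Z_k}\,e^{y-x}=\frac{e^{-3}e^{w_t(j)}}{\hat Z_k}.$$
Since $Z_t\ge Z_{kb}/e\ge\hat Z_k/(6e)$, item 1 follows.

It remains to bound the time. Stage $0$ samples from a mixture of the uniform law on $[n]$ and the uniform law on the list of private draws. With this list and a trie of the nonzero $N(j)$ in QRAM, it has size $\tilde O(1)$.

At stage $h\in[L]$, step 1 costs $\tilde O(1+K/\rho_h)=\tilde O(2^h)$. In step 2 there are at most $2^{h-g}$ intervals of level $g$, each costing $\tilde O(2^g)$. Step 3 takes $\tilde O(2^h)$ arithmetic operations. The last stage costs $\tilde O(K)$. Thus $C_h=\tilde O(2^h)$ for all $h\le L+1$. As $A_{L+1}=\Omega(1)$, the bound (1) is $\tilde O(\Gamma)$. ∎

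## C Proof of Proposition 4.1

If $I$ is empty, the coins are classical. Otherwise, write $x=x(I,j)$. Consider the circuit that draws $s\in I$ uniformly and succeeds with probability $\frac14+\frac12\ell_s(j)$. Write its success probability as $\sin^2(\phi/2)$, with $\phi\in[\pi/3,2\pi/3]$. Then
$$x=\eta|I|\,(\tfrac12-\cos\phi).$$
The output state is a superposition of two orthogonal eigenvectors of the Grover iterate $G$, with eigenvalues $e^{\pm i\phi}$ [5].

**Claim C.1.** *There is a constant $c_0>0$ such that, for $\zeta\in(0,1/2)$ and $\sigma\le c_0/\sqrt{\ln(1/\zeta)}$, one can sample $\mathcal N(\phi,\sigma^2)$ up to total variation $\zeta$ in time $\sigma^{-1}\,\mathrm{polylog}(1/(\sigma\zeta))$.*

*Proof.* Let $H=\lceil C\sigma^{-1}\sqrt{\ln(1/\zeta)}\rceil$ for a large constant $C$. Prepare $\sum_{|a|\le H}f_a|a\rangle$ with $f_a\propto e^{-\sigma^2a^2}$, using $\tilde O(H)$ gates, and apply $G^a$ controlled on $a$.

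Let $H'$ be the least power of two exceeding $2H$. Draw $\omega$ uniformly in $[0,2\pi/H')$ and apply the phase $e^{-ia\omega}$. Apply the inverse Fourier transform of size $H'$, measure an outcome $z$, and let $\psi=\omega+2\pi z/H'$, reduced to $(-\pi,\pi]$. On the eigenvector with eigenvalue $e^{\pm i\phi}$, the density of $\psi$ is
$$\frac1{2\pi}\Bigl|\sum_{|a|\le H}f_ae^{ia(\pm\phi-\psi)}\Bigr|^2.$$
Poisson summation gives
$$\sum_{a\in\mathbb Z}e^{-\sigma^2a^2}e^{iau}=\frac{\sqrt\pi}{\sigma}\sum_{r\in\mathbb Z}e^{-(u+2\pi r)^2/(4\sigma^2)}.$$
In $L^2[-\pi,\pi]$, truncating the left side to $|a|\le H$ has relative error $e^{-\Omega(\sigma^2H^2)}$, by Parseval's identity. Keeping only $r=0$ on the right has relative error $e^{-\Omega(1/\sigma^2)}$.

Unit vectors at $L^2$ distance $\epsilon$ have squared moduli at $L^1$ distance at most $2\epsilon$. Hence, for suitable $c_0$ and $C$, the law of $\psi\mp\phi$ modulo $2\pi$ is within $\zeta/2$ of $\mathcal N(0,\sigma^2)$. Return $|\psi|$. This removes the sign unless the noise exceeds $\pi/3$ in absolute value, which has probability at most $\zeta/2$. ∎

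**Splitting an observation.** Let $X\sim\mathcal N(\phi,\sigma^2/\mu')$. Draw $g_1,\dots,g_{\mu'}$ independently from $\mathcal N(0,\sigma^2)$, and let $\bar g$ be their average. The Gaussian variables $\phi_i=X+g_i-\bar g$ have mean $\phi$ and covariance matrix $\sigma^2\mathrm{Id}$. Claim C.1 therefore yields $\mu'$ independent observations $\mathcal N(\phi,\sigma^2)$, up to total variation $\nu/3$, in time $\tilde O(\mu'+\sqrt{\mu'}/\sigma)$.

**From observations to coins.** Put $B=1+\eta|I|$ and
$$\hat x_i=\eta|I|\bigl(\tfrac12-e^{\sigma^2/2}\cos\phi_i\bigr).$$
Since $\mathbb E\cos\phi_i=e^{-\sigma^2/2}\cos\phi$, we have $\mathbb E\hat x_i=x$. For $\sigma\le1$, we also have $|\hat x_i|=O(B)$ and $|\hat x_i-x|\le B(\sigma^2+|\phi_i-\phi|)$.

Let $V_i$ be $(\hat x_i-y)/(4\rho)$ clipped to $[0,1]$. Clipping occurs only if $|\hat x_i-x|>\rho$. For $\sigma=\rho/(CB\sqrt{\ln(\mu B/(\rho\nu))})$ with $C$ large, the Gaussian tail bound gives
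$$|4\rho\,\mathbb EV_i-(x-y)|\le\nu/(3\mu).$$

To make one coin, take a Poisson$(4\rho)$ number of unused $V_i$. Let each cause tails independently with probability $V_i$. By Poisson thinning, the probability of heads is $e^{-4\rho\mathbb EV_i}$, which is within $\nu/(3\mu)$ of $e^{y-x}$.

Truncating each Poisson variable at $O(\log(\mu/\nu))$ adds a total error of at most $\nu/3$. So $\mu'=\tilde O(\mu)$ observations suffice, which gives the stated time and a circuit of fixed size. Each $V_i$ is $O(B/\rho)$-Lipschitz in $\phi_i$, so rounding the continuous variables is harmless. ∎

## D Proof of Proposition 4.2

Write the stages as unitaries $V_0,\dots,V_J$, each with its own survival flag. A discarded branch stays discarded. Let $\gamma=J^{-1/2}$.

We construct circuits $U_h$ such that the surviving component of $U_h|0\rangle$ is proportional to that of $V_h\cdots V_0|0\rangle$. Denote its norm by $\alpha_h$. We start from $U_0=V_0$ and $\alpha_0=1$.

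The circuit $V_hU_{h-1}$ has surviving amplitude
$$s_h=\alpha_{h-1}\sqrt{a_h/a_{h-1}}.$$
Amplitude estimation, with doubling precision and medians, finds $\hat s_h\in[0.9s_h,1.1s_h]$ using $\tilde O(1/s_h)$ calls, except with probability $\nu/(2J)$.

Let $r_h$ be the largest positive odd integer with $r_h\hat s_h\le\gamma/2$, or $1$ if there is none. Let $U_h$ be amplitude amplification with $r_h$ calls to $V_hU_{h-1}$ and its inverse. It preserves the direction of the surviving component, and $\alpha_h=\sin(r_h\arcsin s_h)$.

In all cases $r_hs_h\ge\gamma/7$. If $r_h>1$, then $r_h\arcsin s_h\le\gamma$. Using $\sin u\ge u(1-u^2/6)$, we get
$$\Bigl(1-\frac1{6J}\Bigr)r_hs_h\le\alpha_h\le r_hs_h,\qquad\alpha_h\ge\gamma/9.\tag{4}$$
Multiplying these inequalities shows that $s_h/\prod_{i<h}r_i\in[\frac56\sqrt{a_h},\sqrt{a_h}]$. Hence $(\hat s_h/\prod_{i<h}r_i)^2$ is within a factor $2$ of $a_h$. In the same way, for $h\le g\le J$,
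$$\prod_{i=h}^gr_i\le\frac65\,\frac{\alpha_g}{\alpha_{h-1}}\sqrt{\frac{a_{h-1}}{a_g}}\le11\sqrt J\sqrt{\frac{a_{h-1}}{a_J}}.$$

Including reflections, the sizes satisfy $|U_h|\le r_h(|U_{h-1}|+O(C_h))$. Unrolling this recursion bounds each of its right-hand sides by $O(\sqrt J)$ times (1). By (4), $1/s_h\le9\sqrt J\,r_h$, so the estimation steps obey the same bound up to the allowed factors.

Finally, run $U_J$ and measure until the branch survives. Except with probability $\nu/2$, this takes $O(J\log(1/\nu))$ attempts. The index obtained has the required conditional law. ∎

## E Proof of Theorem 5.1

In both regimes we stop the procedure if it exceeds its time bound, and answer arbitrarily from then on. It thus suffices to prove the time bounds outside the error events.

### E.1 Few samples

Call a run *regular* as long as the state is valid and no call to Amplify has failed.

**Claim E.1.** *Consider the first $D\le\bar S$ private draws of a regular run. Let $\Gamma_r$ be the value of $\Gamma$ in the call that produces the $r$-th draw. Then*
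$$\sum_{r\le D}\Gamma_r\le20(L+1)\Lambda K\sqrt{nD}.\tag{5}$$
*Moreover, a regular run makes fewer than $\bar S$ private draws.*

*Proof.* Let $k(r)$ be the epoch of the $r$-th draw, and let $A_{r,h}$ be the corresponding areas. Let $\bar c(j)$ be the value of $c(j)$ after $D$ draws. It bounds all earlier values, and
$$\sum_j\bar c(j)=6(D+n\Lambda)\le12n\Lambda.$$

Fix $h\in[L]$ and $j$. Put $v_r=\pi_{k(r)}(j)\in(0,3]$, and group the draws by the dyadic interval of level $h$ containing their epoch. There are at most $\rho_h$ groups. At the $r$-th draw, $q_h(j)$ is exactly the share $q_r$ of Lemma 2.2.

Since $2\rho_h+1+\ln(3n^2)\le4\Lambda\rho_h$, Lemmas 3.1 and 2.2 give
$$\sum_{r\le D}A_{r,h}\le1+\sum_j\bigl(1+4e^2\bar c(j)\Lambda\rho_h^2\bigr)\le400\,n\Lambda^2\rho_h^2.$$
The first $1$ absorbs the negligible errors.

For $h=0$, the factors $1/(1+m_k)$ sum to at most $1+\ln n\le\Lambda$ in each epoch. Thus $\sum_rA_{r,0}\le12n\Lambda^2K$, and the same bound holds. By the Cauchy–Schwarz inequality,
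$$\sum_{r\le D}2^h\sqrt{A_{r,h}}\le2^h\cdot20\Lambda\rho_h\sqrt{nD}=20\Lambda K\sqrt{nD}.$$
Summing over $h$ proves (5).

A draw is recorded only if $\hat\Gamma>\theta$, which implies $\Gamma_r>\theta/\sqrt2$. For $D=\bar S$, inequality (5) would then give $30/\sqrt2\le20$, a contradiction. ∎

**Accuracy.** By the claim, a regular run calls Amplify at most $\bar S+K+S$ times. Consider the modified process in which every private or public draw has exactly the current law $p_t$, given the whole past. By Lemma 3.1, it can be coupled with the true process so that, except with negligible probability, they agree as long as the run is regular. The modified process has the ideal transcript.

We bound the probability that regularity is lost. Failures of Amplify have negligible total probability. By Lemma 2.1 applied to the private draws, the second condition of (2) ever fails with probability at most $\delta/4$.

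For the first condition, Lemma 3.1 shows that $\hat Z_{k+1}/Z_{kb}\in[\frac12,2]$ up to a negligible error. Also $Z_{(k+1)b}/Z_{kb}\in[e^{-1},1]$. As $2e<6$, the condition is preserved. For $C_0$ large, the total error is at most $\delta$.

**Time.** By (5), the calls that produce private draws take total time $\tilde O(K\sqrt{n\bar S})$. The last call of the loop in each epoch has $\Gamma\le\sqrt2\,\theta$. Stages $0,\dots,L$ then stay unchanged for the rest of the epoch, so every public sample has this same value of $\Gamma$.

These at most $K+S$ calls each take time $\tilde O(\theta)=\tilde O(K\sqrt{n/\bar S})$. The total is $\tilde O(T+K\sqrt{n\bar S})$.

### E.2 Many samples

Up to negligible error, all estimates are accurate and all coins are exact and independent. In particular, $x(I,j)-y(I,j)\in[\rho,3\rho]$. For $I'=[t]\setminus[kb]$ we have $x(I',j)+1\in[1,2]$. All calls to Coins are therefore admissible.

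Unused coins have influenced neither the user nor the procedure, so they remain independent given the past. A trial thus returns $j$ with probability
$$g_k(j)\,e^{-1-x(I',j)}\prod_{I\in\mathcal D_k}e^{y(I,j)-x(I,j)}\ \propto\ e^{w_t(j)}.$$
Each answer has conditional law $p_t$. A trial succeeds with probability at least $e^{-2}e^{-3\rho L}=e^{-5}$. Except with probability $\delta/2$, there are at most $S'=O(S\log(S/\delta))$ trials in total.

The estimates and tables cost $\tilde O(nK)$. The coins for the intervals $I'$ cost $\tilde O(S')$.

Suppose that $\mu_{I,j}$ coins are taken from the stock of $(I,j)$, where $I$ has level $h$. By the doubling rule, they cost $\tilde O(\mu_{I,j}+2^h\sqrt{\mu_{I,j}})$. At level $h$ there are at most $nK/2^h$ stocks, and each trial uses at most one of them. By the Cauchy–Schwarz inequality, this level costs
$$\tilde O\Bigl(S'+2^h\sqrt{nK2^{-h}S'}\Bigr)=\tilde O\bigl(S+K\sqrt{nS}\bigr).$$
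Since $n<\bar S$, we have $nK\le K\sqrt{n\bar S}$. The total is $\tilde O(T+S+K\sqrt{n\bar S})$. ∎

## F Proof of the lower bounds

### F.1 Technical result

We use a version of the hidden-set problem of [9].

**Lemma F.1.** *Let $1\le\kappa\le n/2$, let $M$ be even, and let $1\le\Delta\le M/4$ be an integer. Consider $n$ strings of $M$ bits. Exactly $\kappa$ are* marked *and have weight $M/2-\Delta$. The others have weight $M/2$. Finding the marked set with probability $2/3$ requires $\Omega(\sqrt{n\kappa}\,M/\Delta)$ quantum queries.*

*Proof.* For partial Boolean functions, bounded-error quantum query complexity satisfies $Q(f\circ g)=\Omega(Q(f)Q(g))$ [17, 18, 19].

Restrict to inputs with $\kappa$ groups of $2\lfloor n/(2\kappa)\rfloor$ strings, each group containing exactly one marked string. The marked set determines the parity of the number of groups whose marked string lies in their first half. This is a composition of three functions:

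- parity on $\kappa$ bits, of complexity $\Omega(\kappa)$;
- deciding which half contains a unique marked item, of complexity $\Omega(\sqrt{n/\kappa})$;
- distinguishing the two weights, of complexity $\Omega(M/\Delta)$ [21].

Multiplying the three bounds concludes. ∎

### F.2 Proof of Theorem 5.2

Let $\lambda=\ln(nT)$, and let $M$ be the largest even integer at most $T/2$. Use the strings of Lemma F.1 as the losses of the first $M$ rounds, and set all later losses to zero.

Up to total variation $1/10$, the sampler then gives at least $T/2$ independent draws from $p_M$. Under this law, a marked expert is $e^{\eta\Delta}$ times as likely as an unmarked one. Fix a large constant $C_1$, and take $C$ much larger. The assumption $\eta T\ge C\lambda$ ensures $\Delta\le M/4$ in both cases below.

*Case $T\le C_1n\lambda$.* Take $\kappa=\lfloor T/(2C_1\lambda)\rfloor\in[1,n/2]$ and $\Delta=\lceil2\lambda/\eta\rceil$. Some unmarked expert is drawn with probability at most $Tne^{-2\lambda}=1/(nT)$. Each marked expert has mass at least $1/(2\kappa)$, so some marked expert is missed with probability at most $\kappa e^{-T/(4\kappa)}\le ne^{-C_1\lambda/2}$.

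The draws therefore identify the marked set with probability at least $2/3$. Lemma F.1 gives $\Omega(\eta T\sqrt{nT}/\lambda^{3/2})$ queries.

*Case $T>C_1n\lambda$.* Take $\kappa=\lfloor n/2\rfloor$, $\gamma=\sqrt{C_1n\lambda/T}<1$ and $\Delta=\lceil\gamma/\eta\rceil$. Then $\eta\Delta\in[\gamma,2]$. The two possible masses are known, lie in $[e^{-2}/n,e^2/n]$, and differ by at least $\gamma e^{-2}/n$.

By Bernstein's inequality, comparing an empirical frequency with their midpoint errs with probability $e^{-\Omega(T\gamma^2/n)}=e^{-\Omega(C_1\lambda)}$. By a union bound, the marked set is identified with probability at least $2/3$. Lemma F.1 gives
$$\Omega(nM/\Delta)=\Omega\bigl(\min\{nT,\ \eta T\sqrt{nT/\lambda}\}\bigr)$$
queries. ∎

### F.3 Proof of Theorem 5.4

Let $M\ge4$ be the largest even integer at most $T/(4R)$, and put $\epsilon=1/M$. Take an instance of Lemma F.1 with $\kappa=4T$ and $\Delta=1$.

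For each $(t,j)$ independently, let $B_t(j)$ be the bit of string $j$ at a uniformly random position. The adversary sets $\ell_t(j)=1$ if $j$ was played before round $t$, and $\ell_t(j)=B_t(j)$ otherwise. A loss query can be simulated with $O(1)$ queries to the strings.

Let $F$ be the number of distinct marked experts played. Since $B_t$ is independent of $j_1,\dots,j_t$, the learner's expected loss is at least $T/2-\epsilon\,\mathbb EF$.

For marked $j$, the sums $\sum_tB_t(j)$ are independent binomial variables with mean $T/2-\epsilon T$. Each is at most its mean plus $1$ with probability at least $1/2$. By Hoeffding's inequality, more than $T$ of the $4T$ sums have this property, except with probability $e^{-T/2}$. One of the corresponding experts is never played. Hence
$$\mathbb E\min_j\sum_t\ell_t(j)\le T/2-\epsilon T+1+Te^{-T/2}\le T/2-\epsilon T+2.$$
The regret guarantee now implies $\mathbb EF\ge T-(R+2)/\epsilon\ge T/2$.

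Relabel the experts uniformly at random before the run. The law of a run depends on the strings only through the marked set. By symmetry, each marked expert is played with probability at least $(T/2)/(4T)=1/8$. Each unmarked expert is played with probability at most $T/(n-4T)\le1/16$.

Thus $O(\log n)$ independent runs identify the marked set with probability $2/3$. If the learner makes $Q$ queries, Lemma F.1 gives $Q\log n=\Omega(\sqrt{nT}\,M)$. Finally, $M\ge T/(8R)$. ∎

## G Proof of Corollaries 5.3 and 5.5

We use the standard bound [6, Theorem 2.2], valid for every loss sequence:
$$\sum_t\langle p_{t-1},\ell_t\rangle-\min_j\sum_t\ell_t(j)\le\frac{\ln n}\eta+\frac{\eta T}8.\tag{6}$$

**Corollary 5.3.** Take $\eta=2\ln n/R\le1$ and $\delta=1/(4T)$. The right side of (6) is at most $9R/16$, and $\beta=\tilde O(T/R)$. Error events of total probability $2\delta$ add at most $1/2\le7R/16$ to the expected regret.

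Against adaptive adversaries, apply Theorem 5.1 with $S=T$.

Against oblivious adversaries, use the lazy rule of [14]. Draw $j_1\sim p_0$. After round $t$, keep $j_t$ with probability $e^{-\eta\ell_t(j_t)}$, and otherwise call Sample. With the ideal sampler, induction gives
$$\mathbb P(j_{t+1}=j)=p_{t-1}(j)e^{-\eta\ell_t(j)}+\Bigl(1-\frac{Z_t}{Z_{t-1}}\Bigr)p_t(j)=p_t(j).$$
So (6) bounds the expected regret. Each round triggers a call with conditional probability at most $\eta$. Except with probability $\delta$, there are at most $S=O(\beta+\log(1/\delta))$ calls. Apply Theorem 5.1 with this $S$, and play arbitrarily if it is exceeded. ∎

**Corollary 5.5.** Let $T=\lceil C\varepsilon^{-2}\ln(Pn/\delta)\rceil$ and $\eta=\sqrt{\ln n/T}$. Each player runs a $\delta/(2P)$-accurate sampler. Its loss vector in round $t$ is its loss against the actions drawn by the other players in that round. With past actions stored in QRAM, a loss query costs $O(1)$ queries to the game. By Theorem 5.1, each sampler uses $\tilde O(T\sqrt n)$ operations.

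From the viewpoint of one sampler, the other players form an adaptive user. We may therefore replace the samplers by ideal ones, one at a time, with total error $\delta/2$. By (6) and Azuma's inequality, all realized regrets are then at most $\varepsilon T/2$, except with probability $\delta/2$.

The empirical law of the action profiles is thus an $\varepsilon$-coarse correlated equilibrium. In a two-player zero-sum game, adding the two regret bounds shows that the empirical strategies have duality gap at most $\varepsilon$. ∎
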